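# Sparse Priors and the Minimax Rate of Distribution Regression in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

In distribution regression, a label depends on a density on $[0,1]^d$ that is seen only through a bag of $n$ samples. Póczos, Rinaldo, Singh and Wasserman (2013) bounded the risk of learning from $m$ bags when the regression function is $\beta$-Hölder in total variation (TV) and the prior over densities has doubling dimension $k$. They asked whether their rates are optimal. We show that they are not, and we determine the minimax rate up to logarithmic factors for all $m$ and $n$. In particular, the rate available with fully observed densities needs bags of size $m^{\max(2,\,d+2-2\beta)/(k+2\beta)}$, and this size suffices. When $d>2\beta$, the threshold comes from the geometry of TV: rare spikes of negligible mass can hide which densities are close to each other. Our upper bound holds for every unknown prior that is $k$-sparse in the sense of Goyal and Póczos (2026). We also obtain the rate for noiseless labels whenever $k^2\ge\beta(k+1)$.

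## 1 Introduction

Many prediction problems have a population as their input, with only a sample from each population available. Póczos et al. (2013) studied this problem for Lipschitz densities in $d$ dimensions, drawn from a prior of doubling dimension $k$. Their estimator smooths each bag separately and runs kernel regression on the results. Its risk is
$$O\Big(m^{-\frac{\beta}{k+2\beta}}+n^{-\frac{\beta}{(d+2)(k+\beta+1)}}\Big).$$
The first term is the *oracle rate*, which is optimal when the densities are observed exactly. The second term is very slow. For $d=10$, $k=2$ and $\beta=1$, the bound reaches the oracle rate only at $n=m^{12}$. The authors left the optimality of their rates as an open question.

Goyal and Póczos (2026) give a reason to expect better. They call a prior $k$-sparse if every set of distributions contains a subset of small diameter and comparatively large mass. Removing such subsets repeatedly covers most of the prior by few pieces. They deduce, under a likelihood ratio condition, that a density drawn from a *known* sparse prior can be learned in TV at rate $\sqrt{k\log n/n}$.

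We apply this idea to distribution regression, where the prior is unknown. Sparsity holds inside every set, so the removal can be repeated at every location and scale. This produces a hierarchy in which a bag is placed by a few tests per level. The tests themselves cannot always be learned, but their outcomes can be narrowed down to a short list, and the labels then choose from that list. We prove that the resulting rate is optimal. In the example above, the required bag size is $m^{5/2}$.

### 1.1 Summary of Key Contributions

1. **Sparsity across scales.** Lemma 3.2 shows that most of a sparse prior lies in a set with small global and local covering numbers.
2. **Lower bounds.** Theorem 4.1 gives a lower bound with four terms, valid already for doubling priors. The main construction uses rare correlated spikes to erase the evidence that distinct densities are close in TV.
3. **Upper bounds.** Theorem 5.1 matches the lower bound for all sparse priors, with no condition on likelihood ratios and no relation assumed between $m$ and $n$.
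4. **Bag size.** Corollary 5.1.1 identifies the smallest bags that give the oracle rate.

### 1.2 Related Work

**Distribution Regression.** Ramazanli (2022) revisits the doubling model, and Kim and Kim (2026) give semi-supervised bounds. Both work with an estimate of each distribution from its own bag. Szabó et al. (2016) and Bachoc et al. (2023) analyse kernel ridge regression on Hilbert space embeddings, under assumptions that do not cover general TV-Hölder functions. We know of no earlier work that determines the dependence on $n$ in the TV model.

**Testing and Functional Estimation.** Three of the four terms in our rate (1) have familiar counterparts. The first is the regression rate for doubling measures (Kpotufe, 2011), and the second is the parametric rate. The third has the form found in testing with unequal samples (Bhattacharya and Valiant, 2015; Gerber and Polyanskiy, 2024) and in high-dimensional clustering (Even et al., 2024). Most of our work concerns the fourth. Its lower bound builds on moment matching, as used for $L_1$ norms by Lepski et al. (1999) and for tolerant testing by Canonne et al. (2022).

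**Tools.** Our estimator uses hierarchies of nets (Krauthgamer and Lee, 2004), Scheffé tests and minimum distance selection (Yatracos, 1985; Devroye and Lugosi, 2001), Maurey's sparsification argument (Pisier, 1981), and an intersection of intervals in the style of Lepski's method.

## 2 Problem Statement and Notation

Let $\mathbb D$ be the set of densities on $[0,1]^d$ with $|p(x)-p(y)|\le\|x-y\|_\infty$. They are bounded by 2. Distances in $\mathbb D$ are measured by $\|p-q\|_1$, which is twice the TV distance, and $B(p,r)$ denotes a closed ball.

Draw $p_1,\dots,p_{m+1}$ independently from an unknown prior $\mathcal P$ on $\mathbb D$. Bag $i$ consists of $n$ independent samples from $p_i$. For $i\le m$ we also observe a label $Y_i\in[-1,1]$. Given $p_i$, it is independent of everything else and has mean $f(p_i)$. The unknown function $f:\mathbb D\to[-1,1]$ satisfies
$$|f(p)-f(q)|\le\|p-q\|_1^\beta,\qquad 0<\beta\le1 .$$
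This is the model of Póczos et al. (2013) on the unit cube, with its constants normalised to 1. Our letters $k$ and $d$ are interchanged relative to theirs.

In the *noisy model* all such labels are allowed, and we set $\alpha=2\beta$. In the *noiseless model* $Y_i=f(p_i)$, and we set $\alpha=0$. In either model, about $\epsilon^{-\alpha}$ labels determine one value of $f$ to accuracy $\epsilon^\beta$. For a class of priors $\mathfrak P$, the minimax risk is
$$R(m,n;\mathfrak P)=\inf_{\hat f}\ \sup\ \mathbb E\,|\hat f-f(p_{m+1})|.$$
Here $\hat f$ is a possibly randomised function of all bags and labels. The supremum is over $\mathcal P\in\mathfrak P$, $f$, and the law of the labels.

Put $\gamma=(d+2)(k+1)/k$ and define
$$
\begin{aligned}
&\epsilon_1=m^{-\frac1{k+\alpha}},\qquad \epsilon_2=n^{-\frac12},\qquad \epsilon_3=(mn^2)^{-\frac1{k+d+4}},\\
&\epsilon_4=(m^\gamma n)^{-\frac1{\gamma(k+\alpha)+d+2-\alpha}},\qquad \epsilon_*=\max(\epsilon_1,\epsilon_2,\epsilon_3,\epsilon_4).
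\end{aligned}\tag{1}
$$
Equivalently, $\epsilon_*$ is the smallest $\epsilon$ for which
$$m\epsilon^{k+\alpha}\ge1,\quad n\epsilon^2\ge1,\quad mn^2\epsilon^{k+d+4}\ge1,\quad (m\epsilon^{k+\alpha})^\gamma\, n\epsilon^{d+2-\alpha}\ge1. \tag{2}$$

Constants, including those in $O$, $\Omega$ and $\Theta$, may depend on $k,d,\beta$ and the constant $c$ below. We write $x\lesssim y$ for $x\le C\log^C(2/\epsilon_*)\,y$.

## 3 Sparse Dimension Across Scales

**Definition 1 (Goyal and Póczos, 2026).** A prior $\mathcal P$ is *$k$-sparse* with constant $c\ge1$ if, for every measurable $\mathbb A$ and every $t\in(0,1]$, some $\mathbb B\subseteq\mathbb A$ has $\mathcal P(\mathbb B)\ge t\,\mathcal P(\mathbb A)$ and $\operatorname{diam}\mathbb B\le c\,t^{1/k}\operatorname{diam}\mathbb A$.

**Definition 2.** A prior $\mathcal P$ has *doubling dimension $k$* with constant $c\ge1$ if $\mathcal P(B(p,R))\le(cR/r)^k\,\mathcal P(B(p,r))$ for all $p$ in its support and all $0<r<R$.

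We denote these classes by $\mathfrak P_{\rm sp}(k,c)$ and $\mathfrak P_{\rm db}(k,c)$.

**Proposition 3.1.** $\mathfrak P_{\rm db}(k,c)\subseteq\mathfrak P_{\rm sp}(k,12c)$.

*Proof.* We may assume that $\mathbb A$ lies in the support and has diameter $R>0$. Put $r=6ct^{1/k}R$. If $r\ge R$, take $\mathbb B=\mathbb A$.

Otherwise take a maximal set of points $q_i\in\mathbb A$ at mutual distances greater than $r$. The balls $B(q_i,r/2)$ are disjoint and lie in $B(q_1,2R)\subseteq B(q_i,3R)$. Each therefore has at least a fraction $t$ of the mass of $B(q_1,2R)$, so there are at most $1/t$ of them. The sets $\mathbb A\cap B(q_i,r)$ cover $\mathbb A$, and the heaviest one serves as $\mathbb B$. ∎

Part (i) of the next lemma is Theorem 3.2 of Goyal and Póczos (2026). Part (ii) repeats their argument locally.

**Lemma 3.2.** Let $\mathcal P\in\mathfrak P_{\rm sp}(k,c)$, $0<r\le2$ and $0<\delta<1/2$. There is a set $\mathbb G$ with $\mathcal P(\mathbb G)\ge1-\delta$ such that:

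(i) $\mathbb G$ is covered by $O(r^{-k}\log(1/\delta))$ sets of diameter at most $r$;

(ii) for every $p\in\mathbb G$, the set $\mathbb G\cap B(p,32r)$ is covered by $O(\log(2/(r\delta)))$ such sets.

*Proof.* Start with a set of diameter at most $R$, where $R\ge r$. Apply Definition 1 with $t=(r/(cR))^k$, remove the resulting piece, and repeat. Every piece has diameter at most $r$. After $N$ steps the remaining mass is at most $e^{-Nt}$.

Do this for $\mathbb D$ until the remainder has mass at most $\delta/2$. This gives $N_0=O(r^{-k}\log(1/\delta))$ pieces. The $32r$-neighbourhood of each piece has diameter at most $65r$. Apply the procedure to each neighbourhood until its remainder has mass at most $\delta/(2N_0)$. Let $\mathbb G$ be the complement of all the remainders. ∎

## 4 Lower Bounds for Doubling Priors

**Theorem 4.1.** There is a constant $c_0=c_0(k,d)$ such that, in both label models and for all $k>0$ and $m,n\ge1$,
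$$R(m,n;\mathfrak P_{\rm db}(k,c_0))\gtrsim\epsilon_*^\beta .$$

*Proof Sketch.* We describe the term $\epsilon_4$. The prior has $\epsilon^{-k}$ clusters, each containing $L$ pairs of densities. Pair $w$ differs from its midpoint by $\pm\theta_w$. Up to a hidden sign $\sigma_w$, all $\theta_w$ in a cluster are within $\eta\ll\epsilon$ of a common pattern of size $\epsilon$. The label records the sign with which a density carries that pattern. Dimension $k$ permits $L=(\epsilon/\eta)^k$.

If the bags revealed the relative signs, the $L$ pairs could pool their labels. We prevent this by adding spikes of height $a$ and total mass $\eta$. The spikes are correlated across pairs so as to cancel every low-order moment that depends on the signs. This is possible when $a\eta\approx L\epsilon^2$.

With $\epsilon^{-\alpha}$ bags per pair, higher moments are undetectable when $n\epsilon^{-\alpha}a^{d+2}$ is small. Each pair must then be learned from its own labels, which requires $m\approx L\epsilon^{-k-\alpha}$. Eliminating $a$, $\eta$ and $L$ gives the last condition in (2). Appendix A contains the full proof.

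## 5 Upper Bounds for Sparse Priors

**Theorem 5.1.** Consider the noisy model with any $k>0$, or the noiseless model with $k^2\ge\beta(k+1)$. For all $c\ge1$ and $m,n\ge1$,
$$R(m,n;\mathfrak P_{\rm sp}(k,c))\lesssim\epsilon_*^\beta .$$

*Proof Sketch.* By Lemma 3.2, the densities $p_i$ have a hierarchy of nets in which each node has few children. A bag can be passed from a node to a suitable child by comparing integrals $\int\varphi\,p_i$ with thresholds, for a few unknown functions with $|\varphi|\le1$.

At each node we compute a low-dimensional space that approximately contains the vector $(\int\varphi\,p_i)_i$ for *every* such $\varphi$. A pilot estimate first removes the detectable spikes. What remains has few large singular values, and fresh samples identify a space that captures them.

Thresholding the vectors in these spaces gives a list of candidate hierarchies, whose logarithmic size is $\lesssim m\epsilon_*^\alpha$. The labels suffice to select from a list of this size. Appendix B contains the full proof.

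By Proposition 3.1, the two theorems show that $\epsilon_*^\beta$ is the minimax rate, up to logarithmic factors, for both classes of priors once $c\ge12c_0$.

**Corollary 5.1.1.** Under the conditions of Theorem 5.1, for either class with $c\ge12c_0$, the oracle rate $m^{-\beta/(k+\alpha)}$ is attainable if and only if
$$n\ge m^{\max(2,\;d+2-\alpha)/(k+\alpha)}.$$
Both statements are understood up to powers of $\log m$.

*Proof.* Substitute $\epsilon=\epsilon_1$ in (2). The second and fourth conditions become $n\ge\epsilon_1^{-2}$ and $n\ge\epsilon_1^{-(d+2-\alpha)}$, and the third is their product. If one of them fails by some factor, then $\epsilon_*/\epsilon_1$ is at least a fixed power of that factor. ∎

**Example 5.2.** Take noisy labels, $d=10$, $k=2$, $\beta=1$ and $n=m^x$. The minimax risk is $m^{-y}$ up to logarithmic factors, with $y$ as follows.

| Range of $x$ | $(0,\frac16]$ | $[\frac16,\frac{103}{74}]$ | $[\frac{103}{74},\frac52]$ | $[\frac52,\infty)$ |
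|---|---|---|---|---|
| $y$ | $\frac x2$ | $\frac{1+2x}{16}$ | $\frac{18+x}{82}$ | $\frac14$ |
| Largest term | $\epsilon_2$ | $\epsilon_3$ | $\epsilon_4$ | $\epsilon_1$ |

The first three terms of (1) alone would put the oracle threshold at $n=m^{3/2}$, which is too small by a factor of $m$.

## 6 Discussion and Future Work

An unknown sparse prior does remove the ambient dimension from the dependence on $n$: with enough bags, the risk is $n^{-\beta/2}$ up to logarithms. At the oracle rate the saving is smaller. The $\epsilon^{-\alpha}$ bags whose labels are averaged must together contain enough samples to learn a Lipschitz density to TV error $\epsilon$.

Several questions remain. Our estimator takes exponential time and needs to know $k$, $c$ and $\beta$. We have not determined the logarithmic factors. For noiseless labels the upper bound covers every $k\ge2$, but we have not proved it when $k^2<\beta(k+1)$.

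## Appendix A: Proofs of the Lower Bounds

Throughout, $\epsilon$ is smaller than a suitable constant, and $R$ is the risk in Theorem 4.1. We use the squared Hellinger distance $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. It is subadditive over products, and TV is at most $h$.

### A.1 A Family of Hard Instances

Fix integers $1\le j_0\le j$, and set
$$\epsilon=2^{-j_0/k},\qquad\eta=2^{-j/k},\qquad K=2^j,\qquad L=2^{j-j_0}.$$
For distinct strings $w,w'\in\{0,1\}^j$, let $\delta(w,w')=2^{-i/k}$, where $i$ is the length of their longest common prefix. Set $\delta(w,w)=0$. A *cluster* consists of the $L$ strings sharing their first $j_0$ bits. Distinct strings have $\delta>\eta$, and strings in different clusters have $\delta>\epsilon$.

Let $k'=\lceil2k\rceil$. Choose nonzero, mean-zero Lipschitz functions $\psi_0,\dots,\psi_{k'-1}$ with disjoint supports in $\{x_1<1/2\}$, and put
$$g_w=\sum_{i=1}^jw_i\,2^{-i/k}\,\psi_{i\bmod k'} .$$
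Scale the $\psi_i$ by a constant so that every $g_w$ is $\frac12$-Lipschitz. Since $2^{-k'/k}\le1/4$, the first differing bit dominates its residue class. Hence $\|g_w-g_{w'}\|_1=\Theta(\delta(w,w'))$.

Given $a\in[\epsilon,1/2]$, divide $[\frac12,1]^d$ into $D=\lfloor1/(2a)\rfloor^d$ equal cubes. Their side lies in $[a,2a]$. Fix a nonzero, mean-zero, $\frac12$-Lipschitz function $\phi$ on the unit cube that vanishes on the boundary. Let $\phi_x$ be its copy on cube $x$, with only the argument rescaled. For $\theta\in\mathbb R^D$ write $|\theta|=D^{-1}\sum_x|\theta_x|$. Then $\|\sum_x\theta_x\phi_x\|_1$ is a constant multiple of $|\theta|$.

A *configuration* assigns to each string a sign $\sigma_w$ and a vector $\theta_w\in[-a,a]^D$. It defines densities in $\mathbb D$ and values
$$p_{w,b}=1+g_w+b\sum_x\theta_{wx}\phi_x,\qquad f(p_{w,b})=c_1\epsilon^\beta\, b\,\sigma_w\qquad(b=\pm1),$$
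where $c_1>0$ is a small constant. The prior draws $(w,b)$ uniformly. In the noisy model the labels take the values $\pm1$.

A configuration is *valid* if each cluster has a vector $G\in\{\pm1\}^D$ such that $|\sigma_w\theta_w-\epsilon G|\le\eta/2$ for all its strings.

**Lemma A.1.** For a valid configuration, the prior lies in $\mathfrak P_{\rm db}(k,c_0)$, and $f$ extends to an admissible regression function on $\mathbb D$.

*Proof.* Index the densities by $(w,s)$, where $s=b\sigma_w$. The quantity $|s\sigma_w\theta_w-s'\sigma_{w'}\theta_{w'}|$ is always at most $3\epsilon$. Within a cluster, it is at most $\eta$ if $s=s'$ and at least $\epsilon$ if $s\ne s'$. The $L_1$ distance between two of the densities is therefore
$$\Theta\big(\delta(w,w')+\epsilon\,\mathbf 1\{s\ne s'\}\big).$$
A ball of radius $r$ centred in the support thus has mass $\Theta(\min(1,\max(r,\eta))^k)$. This gives the doubling property.

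Values of $f$ differ only at distance $\Omega(\epsilon)$, so $f$ is Hölder for small $c_1$. Extend it by $p\mapsto\min_{w,b}\{f(p_{w,b})+\|p-p_{w,b}\|_1^\beta\}$, truncated to $[-1,1]$. ∎

**Lemma A.2.** Draw a random configuration that is valid with probability at least $7/8$, and generate data from it. Let $s=b\sigma_w$ be the sign of the test bag. Suppose that the laws of the data given $s=1$ and given $s=-1$ are within $1/2$ in TV. Then $R\ge c_1\epsilon^\beta/4$.

*Proof.* We may assume $|\hat f|\le c_1\epsilon^\beta$. The sign $s$ is uniform, so the average risk is at least $c_1\epsilon^\beta(1-\frac12)$. Invalid configurations contribute at most $2c_1\epsilon^\beta/8$. ∎

When bounding this TV distance, we may reveal additional variables. We will also use the following fact, for a small enough $c_1$.

**Label bound.** Suppose $m/K\le\epsilon^{-\alpha}/8$, and condition on the pairs $(w,b)$ of all bags. Flipping $\sigma$ at the test string changes the law of the labels by at most $1/8$ in TV, on average.

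Indeed, the expected number of training bags with that string is $m/K$. In the noiseless model this is at most $1/8$. In the noisy model, each such label contributes $O(c_1^2\epsilon^{2\beta})$ to $h^2$.

### A.2 The First Three Terms

**Lemma A.3.** $R=\Omega(\max(\epsilon_1,\epsilon_2,\epsilon_3)^\beta)$.

*Proof.* For each $i$, let $\epsilon$ be a small constant multiple of $\epsilon_i$, rounded down to the form $2^{-j_0/k}$. Take $j=j_0$, so that $L=1$ and $K=\epsilon^{-k}$. All the configurations below are valid.

*First term.* Take $a=1/2$, $\theta_w=\epsilon$, and independent uniform signs $\sigma_w$. Reveal all pairs $(w,b)$. The bags do not depend on $\sigma$, so the label bound and Lemma A.2 apply.

*Second term.* Take $a=1/2$, $\theta_w=\epsilon$ and $\sigma_w=1$. Only the test bag depends on $s$, and its two laws satisfy $h^2=O(n\epsilon^2)$.

*Third term.* Take $a=\epsilon$ and $\sigma_w=1$, and let the $\theta_{wx}=\pm\epsilon$ be independent and uniform. Reveal all strings, the signs $b$ of the training bags, and the cube, if any, that contains each sample. These variables are independent of $\theta$ and $s$.

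Only bags with the test string matter, and different cubes are conditionally independent. Suppose cube $x$ holds $\nu_x$ training points from these bags and $\nu'_x$ test points. Define $E$ and $F$ by
$$E\pm F=\prod_l\big(1\pm\epsilon\, b_l\,\phi_x(X_l)\big),$$
where the product runs over the training points and $b_l$ is the sign of the bag containing $X_l$. Define $E',F'$ from the test points in the same way, without the factors $b_l$. Relative to the uniform law, the positions have joint density $EE'+sFF'$.

For $|y|\le z$ we have
$$y^2/z\le(\sqrt{z+y}-\sqrt{z-y})^2\le2y^2/z.$$
Hence $\int F^2/E\le h^2(E+F,E-F)\le\nu_x\epsilon^2$, and likewise for the test points. The cube therefore contributes at most
$$2\int\frac{F^2}{E}\int\frac{F'^2}{E'}\le2\nu_x\nu'_x\epsilon^4$$
to $h^2$. Finally, $\mathbb E\sum_x\nu_x\nu_x'=O(mn^2\epsilon^{k+d})$, so Lemma A.2 applies. ∎

### A.3 Hiding the Signs with Spikes

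**Lemma A.4.** Let $\epsilon=2^{-j_0/k}$ and $\ell=\lceil\log(1/\epsilon)\rceil$. Suppose that
$$m\epsilon^{k+\alpha}\ge1,\qquad n\epsilon^2\ge1,\qquad(m\epsilon^{k+\alpha})^\gamma\, n\epsilon^{d+2-\alpha}\le\ell^{-(4d+11)} .$$
Then $R\ge c_1\epsilon^\beta/4$.

*Proof.* **Parameters.** Choose $j$ so that $8m\epsilon^{k+\alpha}\le L<16m\epsilon^{k+\alpha}$. Then the label bound applies. Set
$$a=32\ell^4L\epsilon^2/\eta=32\ell^4\epsilon L^{(k+1)/k}.$$
For small $\epsilon$, the third hypothesis gives
$$n\epsilon^{-\alpha}a^{d+2}\le\ell^{-2}.\tag{3}$$
In particular $a^{d+2}\le\epsilon^2$. Hence $\epsilon\le a\le1/2$, and $K$, $L$ and $D$ are bounded by fixed powers of $1/\epsilon$.

**The law of the perturbations.** Write $\delta_y$ for the unit mass at $y$, and put
$$A=\tfrac12(\delta_\epsilon+\delta_{-\epsilon}),\qquad B=\tfrac12(\delta_\epsilon-\delta_{-\epsilon}).$$
Markov's inequality states that a polynomial $Q$ of degree at most $\ell$ satisfies $\max|Q'|\le(\ell^2/a)\max|Q|$ on $[-a,a]$. So $Q\mapsto\int Q\,dB$ has norm at most $\ell^2\epsilon/a$ on these polynomials.

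By the Hahn–Banach and Riesz theorems, there is a signed measure $\tilde B$ on $[-a,a]$ that has the same moments of orders $0,\dots,\ell$ as $B$, and whose variation $|\tilde B|$ has mass $\kappa\le\ell^2\epsilon/a$. Note that $\tilde B$ has total mass zero and that $\kappa L\le1$.

For the sign vector $\sigma\in\{\pm1\}^L$ of one cluster, define a measure on $[-a,a]^L$ by
$$\mu_\sigma=\frac1Z\Big[\tfrac12(\delta_{\epsilon\sigma}+\delta_{-\epsilon\sigma})+\sum_I\big(|\tilde B|^{\otimes I}-\sigma_I\,\tilde B^{\otimes I}\big)\otimes A^{\otimes I^c}\Big].\tag{4}$$
Here $I$ ranges over the nonempty subsets of the cluster of even size, $\sigma_I=\prod_{w\in I}\sigma_w$, and $Z=1+\sum_I\kappa^{|I|}$. The term indexed by $I$ is a positive measure of mass $\kappa^{|I|}$. Thus $\mu_\sigma$ is a probability measure.

Draw all signs $\sigma_w$ independently and uniformly. Then, independently for each cluster and each cube $x$, draw $(\theta_{wx})_w$ from $\mu_\sigma$.

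**Validity.** If the draw comes from the first term of (4), define $G_x$ by $(\theta_{wx})_w=\epsilon G_x\sigma$. Otherwise put $G_x=1$.

The terms indexed by $I$ have total mass at most $\cosh(\kappa L)-1\le(\kappa L)^2$. Those with $w\in I$ have mass at most $\kappa\sinh(\kappa L)\le2\kappa^2L$. Coordinates outside $I$ equal $\pm\epsilon$. By the choice of $a$,
$$\mathbb E|\sigma_w\theta_{wx}-\epsilon G_x|\le2\epsilon(\kappa L)^2+4a\kappa^2L\le\eta/8+\eta/8 .$$
Given $\sigma$, these variables are independent over $x$ and lie in $[0,2a]$. By the Chernoff bound, the configuration is invalid with probability at most $K\exp(-D\eta/(24a))$. From (3) and $n\epsilon^2\ge1$,
$$D\eta/a=\Omega(a\eta/a^{d+2})=\Omega(\ell^6).$$
The probability is therefore below $1/8$.

**Indistinguishability.** Reveal the pairs $(w,b)$ of all bags, the cube (if any) containing each sample, and all the signs $\sigma_w$ except the one at the test string. These variables are independent of that last sign.

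Let $\nu_{wx}$ count the points in cube $x$ from bags with string $w$. A binomial variable of mean $\mu$ exceeds $t$ with probability at most $(e\mu/t)^t$. So, with probability $1-o(1)$, every string has at most $\ell\epsilon^{-\alpha}$ bags. Given this, (3) bounds the mean of $\nu_{wx}$ by $2^da^{-2}/\ell$. With probability $1-o(1)$, all the counts therefore satisfy $\nu_{wx}\le a^{-2}$. We work on this event.

Let $T_{wx}$ be the Markov kernel taking $\theta\in[-a,a]$ to the law of the positions of these $\nu=\nu_{wx}$ points. Relative to the uniform law, its density is
$$\prod_{l\le\nu}\big(1+\theta\, b_l\,\phi_x(X_l)\big)=\sum_i\theta^ie_i .$$
The $e_i$ are elementary symmetric polynomials in independent, centred variables bounded by 1. They are orthogonal, and $\|e_i\|_2^2\le\nu^i/i!$. The moments of $B-\tilde B$ vanish up to order $\ell$, and the $i$th is at most $2a^i$ in absolute value. Therefore
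$$\|T_{wx}(B-\tilde B)\|_1\le\Big(4\sum_{i>\ell}\frac{(\nu a^2)^i}{i!}\Big)^{1/2}\le\frac2{\sqrt{\ell!}}=:\zeta .$$

Expanding the products below shows that $Z\mu_\sigma$ is the sum of a measure not depending on $\sigma$ and
$$\frac12\sum_{G=\pm1}\Big[\bigotimes_w(A+G\sigma_wB)-\bigotimes_w(A+G\sigma_w\tilde B)\Big].$$
Apply $\bigotimes_wT_{wx}$ to this expression, and replace one factor at a time. The result has norm at most $L\zeta(1+\kappa)^L\le eL\zeta$.

Summing over cubes, a flip of the test sign changes the law of all positions by at most $eDL\zeta$ in TV. This is $o(1)$, because $\ell!$ grows faster than every power of $1/\epsilon$. The labels are conditionally independent of the positions and contribute at most $1/8$. Lemma A.2 completes the proof. ∎

### A.4 Proof of Theorem 4.1

By Lemma A.3, we may assume $\epsilon_*=\epsilon_4$. We may also assume that it is small, since otherwise $m$ is bounded and $\epsilon_1=\Omega(1)$.

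Let $\epsilon$ be $\epsilon_4/\log^C(1/\epsilon_4)$, rounded down to the form $2^{-j_0/k}$. If $\epsilon<\max(\epsilon_1,\epsilon_2)$, Lemma A.3 gives the result. Otherwise the first two hypotheses of Lemma A.4 hold. The left side of the third equals $(\epsilon/\epsilon_4)^{\gamma(k+\alpha)+d+2-\alpha}$, so it holds for large $C$. ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Parameters and Background

Write $\epsilon=\epsilon_*$. We may assume that it is small, since otherwise we can predict 0. Discard data so that $m\le\lceil\epsilon^{-(k+d+2)}\rceil$ and $n\le\lceil\epsilon^{-(d+2)}\rceil$, keeping $\epsilon$ fixed. Conditions (2) remain true. "With high probability" means with failure probability at most a prescribed constant power of $\epsilon$. The letter $H$ denotes a sufficiently large factor of the form $C\log^C(1/\epsilon)$.

Let $r_t=2\cdot4^{-t}$, and let $t_*$ be the last $t$ with $r_t\ge\epsilon$. Split every bag into $3t_*$ blocks of $n'=\lfloor n/(3t_*)\rfloor$ samples. Each level $t\ge1$ receives three blocks, and $n\lesssim n'$.

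Put $a=\epsilon(m\epsilon^{k+\alpha})^{(k+1)/k}\ge\epsilon$. At a level of radius $r=r_t$, define
$$L=m\epsilon^{k+\alpha}(r/\epsilon)^{\frac k{k+1}},\qquad \eta=rL^{-1/k},\qquad M=mr^k,$$
$$K_r=\eta^{-k}=Lr^{-k}=m\epsilon^\alpha(\epsilon/r)^{\frac{k^2}{k+1}}.$$
Then $L\ge1$ and $\eta\le r$, and (2) gives
$$a\eta=L\epsilon^2,\qquad \frac1n\le\epsilon^2,\qquad\epsilon^{-d}\le Mn^2\epsilon^4,\qquad a^{-d}\eta^2\le LMn\epsilon^4.\tag{5}$$
For the last inequality, the fourth condition in (2) reads $a^{-d}\le a^2n\epsilon^{-\alpha}$, and $L\epsilon^{-\alpha}\le M$.

Let $\hat P_i$ be the empirical measure of one block of bag $i$. For fixed functions $W_i$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
$$\Big|\sum_i\Big(\hat P_iW_i-\int W_ip_i\Big)\Big|\le2\Big(\frac x{n'}\sum_i\|W_i\|_2^2\Big)^{1/2}+\frac{2x}{n'}\max_i\|W_i\|_\infty .\tag{6}$$

We also use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_l$ be independent, centred $d_1\times d_2$ matrices of operator norm at most $b$. Suppose $\sum\mathbb EZ_lZ_l^\top$ and $\sum\mathbb EZ_l^\top Z_l$ have norm at most $v$. Then $\|\sum Z_l\|=O(\sqrt{vx}+bx)$ with probability at least $1-(d_1+d_2)e^{-x}$.

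The estimator uses the bags only through finitely many cell counts, so its choices are measurable.

In Sections B.2 and B.3 we fix a level, the densities $p_i$, and a nonempty set $U$ of bags. Write $u=|U|$ and $\bar u=u+M$. A family of densities is *$J$-simple* if it splits into at most $J$ groups, each within distance $\eta$ of a centre in $\mathbb D$. Throughout, $1\le J\le m+1$.

### B.2 A Pilot Estimate

**Lemma B.1.** From the first block one can compute, for every $S\subseteq U$ and every $J$, a $J$-simple family $(q_i)_{i\in S}$ in $\mathbb D$ with the following property. With high probability, whenever $(p_i)_{i\in S}$ is $J$-simple, there is a subspace $V'\subseteq\mathbb R^S$ of dimension at most $2J+19L$ such that
$$\Big\|\sum_{i\in S}v_i(p_i-q_i)\Big\|_2\lesssim\epsilon\bar u\qquad\text{for all }v\in[-1,1]^S\text{ orthogonal to }V'.$$

*Proof.* Divide the domain into $D_a=\lceil1/a\rceil^d$ equal cubes. A bar over a function denotes averaging on these cubes. Identify an $S\times D_a$ matrix with a family of piecewise constant functions, and use the inner product $\langle W,W'\rangle=\sum_i\int W_iW_i'$.

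If $a\ge1$, there is one cube, and the average of any difference of densities vanishes. In that case take $q_i=1$; only Step 2 is needed. In Steps 1 and 3 we assume $a<1$.

**Step 1: the estimate.** Put $j=\lceil L\rceil$, $g=\epsilon^2\bar u/\eta$ and $N=6D_a\eta^2/\epsilon^2$. For each $S$, consider all test matrices
$$W=\operatorname{clip}(P'R'),$$
where:

- $P'$ belongs to an $\epsilon^C$-net, in operator norm, of the orthogonal projections of rank $j$ on $\mathbb R^S$;
- $R'$ has entries in $g\mathbb Z$, with $\sum_{i,x}|R'_{ix}|\le gN$;
- clip truncates each entry to $[-4,4]$.

The logarithm of the number of tests, over all $S$, is $\lesssim ju+N$. By (5), $(ju+N)/n'\lesssim j\epsilon^2\bar u$. So (6) shows that, with high probability, every test satisfies
$$\Big|\sum_{i\in S}\Big(\hat P_iW_i-\int W_ip_i\Big)\Big|\le\tfrac18\|W\|^2+\tau,\qquad\tau=Hj\epsilon^2\bar u.\tag{7}$$
Let $q$ be any $J$-simple family that satisfies (7) in place of $p$ for all tests on $S$. If there is none, put $q_i=1$.

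Now suppose $(p_i)_{i\in S}$ is $J$-simple, and put $\Delta_i=p_i-q_i$. Then $p$ is itself a candidate, so $q$ satisfies (7). Every test therefore obeys
$$|\langle W,\bar\Delta\rangle|\le\tfrac14\|W\|^2+2\tau.\tag{8}$$

**Step 2: variation within cubes.** Let $V_0$ be spanned by the group indicators of $p$ and of $q$, so $\dim V_0\le2J$. Let $R_i$ be the deviation of $p_i$ from its centre minus the deviation of $q_i$ from its centre. Then $\|R_i\|_1\le2\eta$, and $R_i$ is 4-Lipschitz. For $v\perp V_0$ we have $\sum v_i\Delta_i=\sum v_iR_i$. Also,
$$\sum_i\|R_i-\bar R_i\|_2^2\le u\cdot4a\cdot4\eta=16L\epsilon^2u .$$
The map $v\mapsto\sum v_i(R_i-\bar R_i)$ therefore has at most $16L$ singular values above $\epsilon\sqrt u$. Let $V_1\subseteq\mathbb R^S$ be spanned by the corresponding singular vectors.

**Step 3: averages over cubes.** If $\dim V_0^\perp\le j$, take $V'=\mathbb R^S$. Otherwise let $P$ maximise $\|P\bar\Delta\|$ among the orthogonal projections of rank $j$ with range in $V_0^\perp$. Note that $P\bar\Delta=P\bar R$. We claim that
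$$\|P\bar\Delta\|^2\lesssim j\epsilon^2\bar u.\tag{9}$$

Round each entry of $\bar R$, independently and without bias, to a neighbouring multiple of $g$. Call the result $R'$. Its entries satisfy $\operatorname{Var}R'_{ix}\le g|\bar R_{ix}|$ and $\mathbb E|R'_{ix}|=|\bar R_{ix}|$. Since $\sum_x|\bar R_{ix}|\le2\eta D_a$,
$$\mathbb E\|P(R'-\bar R)\|^2\le2g\eta\sum_iP_{ii}=2j\epsilon^2\bar u,\qquad\mathbb E\sum_{i,x}|R'_{ix}|\le gN/3 .$$
By Markov's inequality, some realisation is admissible in Step 1 and satisfies
$$\|W_1-P\bar\Delta\|\le\lambda,\qquad\text{where } W_1=PR' \text{ and } \lambda^2=6j\epsilon^2\bar u.$$
Consequently
$$\langle W_1,\bar\Delta\rangle=\langle W_1,P\bar\Delta\rangle\ge\|W_1\|^2-\lambda\|W_1\| .$$
We have $|\bar\Delta_{ix}|\le2$ and $(|y|-4)_+\le y^2/16$ for every real $y$. So clipping $W_1$ lowers this inner product by at most $\frac18\|W_1\|^2$.

All the matrices involved have norms polynomial in $1/\epsilon$. With a fine enough net, (8) therefore holds for $\operatorname{clip}(W_1)$ with an extra error $\epsilon^2$. Combining the bounds gives
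$$\tfrac58\|W_1\|^2\le\lambda\|W_1\|+2\tau+\epsilon^2,$$
which proves (9).

By the choice of $P$, every $v$ orthogonal to $V_0$ and to the range of $P$ satisfies
$$\Big\|\sum v_i\bar\Delta_i\Big\|_2^2\le\|P\bar\Delta\|^2\,\|v\|_2^2/j\lesssim\epsilon^2\bar u\,\|v\|_2^2.$$
Take $V'=V_0+V_1+\operatorname{range}P$, and use $\|v\|_2^2\le u$. ∎

### B.3 A Subspace Containing All Bounded Tests

The space in Lemma B.1 depends on the unknown densities. The other two blocks let us find a substitute.

**Proposition B.2.** From three blocks one can compute, for every $J$, a set $S_J\subseteq U$ and a subspace $V_J\subseteq\mathbb R^{S_J}$ of dimension at most $3J+19L$. With high probability, for every $J$:

(a) $|S_J|\ge|S|$ whenever $S\subseteq U$ and $(p_i)_{i\in S}$ is $J$-simple;

(b) for every $\varphi$ with $|\varphi|\le1$, some $z\in V_J$ satisfies
$$\sum_{i\in S_J}\Big(\Big|\int\varphi\,p_i-z_i\Big|-\eta\Big)_+\lesssim\epsilon\bar u .$$

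*Proof.* Condition on the first block. Let $\Pi$ denote averaging on $D=\lceil1/\epsilon\rceil^d$ equal cubes. Let $\hat p_i'$ and $\hat p_i''$ be the histograms of the other two blocks on these cubes.

Given $S$, $J$ and $v\in[-1,1]^S$, take $q$ from Lemma B.1 and define
$$y_v=\sum v_i\Pi(p_i-q_i),\qquad\xi_v'=\sum v_i(\hat p_i'-\Pi p_i),\qquad\xi''_v=\sum v_i(\hat p_i''-\Pi p_i).$$
The statistic $Q(v)=\int(y_v+\xi_v')(y_v+\xi_v'')$ is computable from the data. We first show that, with high probability and for all $S,J,v$,
$$\big|Q(v)-\|y_v\|_2^2\big|\le\tfrac12\|y_v\|_2^2+H\epsilon^2\bar u^2.\tag{10}$$

**Linear terms.** Apply (6) with $W_i=v_iy_v$, using $\|y_v\|_\infty\le2u$. This gives
$$\Big|\int y_v\xi_v'\Big|\le\tfrac14\|y_v\|_2^2+8xu/n',$$
and likewise for $\xi_v''$. A union bound over $S$, $J$ and an $\epsilon^C$-net of vectors $v$ requires only $x\lesssim u$. Then $xu/n'\lesssim\epsilon^2u^2$. Both sides have Lipschitz constants in $v$ that are polynomial in $1/\epsilon$, so the bound extends to every $v$.

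**Bilinear term.** The map $v\mapsto\xi_v'$ on $\mathbb R^U$ is a sum of $un'$ independent, centred maps of rank one, each of norm at most $2\sqrt D/n'$. Its two matrix variances are at most $D/n'$ and $2u/n'$. Apply matrix Bernstein, and apply the Chernoff bound to the total count in each cube. With high probability, for all $v\in[-1,1]^U$,
$$\|\xi_v'\|_2\lesssim\sqrt{u(D+u)/n},\qquad\|\xi_v'\|_\infty\lesssim u+D/n .$$
Condition on the second block. For $v,v'\in\{\pm1\}^U$, apply (6) to the third block with $W_i=v_i'\xi_v'$. A union bound over the $4^u$ pairs gives
$$\Big|\int\xi_v'\xi_{v'}''\Big|\lesssim\frac{u^{3/2}\sqrt{D+u}}n+\frac{u^2}n+\frac{uD}{n^2}\lesssim\epsilon^2\bar u^2,$$
where the last step uses (5). Bilinearity extends this to all $v,v'\in[-1,1]^U$, including vectors supported on $S$. This proves (10).

**The choice of $S_J$ and $V_J$.** Call a pair $(S,V')$ *certified* if $\dim V'\le2J+19L$ and $Q(v)\le3H\epsilon^2\bar u^2$ for all $v\in[-1,1]^S$ orthogonal to $V'$. Choose a certified pair with $|S|$ as large as possible; the empty set is always certified. Put $S_J=S$. Let $V_J$ be spanned by $V'$ and the group indicators of $q$.

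For large enough $H$, Lemma B.1 and (10) show that every $J$-simple set has a certificate. This proves (a).

For (b), the certificate and (10) give $\|y_v\|_2\lesssim\epsilon\bar u$ for all $v\in[-1,1]^S$ orthogonal to $V'$. By duality between $\ell_1$ and $\ell_\infty$,
$$\min_{z'\in V'}\sum_{i\in S}\Big|\int\varphi\,(p_i-q_i)-z_i'\Big|=\max_v\int\varphi\sum_iv_i(p_i-q_i)\le\max_v\|y_v\|_2+2\epsilon u\lesssim\epsilon\bar u .$$
Each $\int\varphi\,q_i$ is within $\eta$ of the integral of $\varphi$ against the centre of its group. Adding these integrals to $z'$ gives the required $z\in V_J$. ∎

### B.4 Short Lists of Predictions

Say that a vector $F\in[-1,1]^{m+1}$ *errs at bag $i$ on level $t$* if $|F_i-f(p_i)|>8r_t^\beta$.

**Proposition B.3.** From the unlabelled bags one can compute lists $\mathcal F_t\subseteq[-1,1]^{m+1}$, for $1\le t\le t_*$, with $\log|\mathcal F_t|\lesssim K_{r_t}$. With probability at least $1-\epsilon$, each $\mathcal F_t$ contains a vector with $\lesssim m\epsilon/r_t$ errors on level $t$.

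*Proof.* **The lists.** We build lists $\mathcal Z_t$ of maps $\{1,\dots,m+1\}\to\{1,\dots,m+1\}$. The list $\mathcal Z_0$ contains only the constant map 1.

To extend a map in $\mathcal Z_{t-1}$, use the parameters and blocks of level $r=r_t$. For each nonempty fibre $U$ of the map, choose:

1. an integer $J$, which determines $S_J$ and $V_J$ through Proposition B.2;
2. a nonempty set of at most $H$ indices, called *children*, and some pairs of children;
3. for each chosen pair $(b,b')$, a set $\{i\in S_J:z_i>\theta\}$ with $z\in V_J$ and $\theta\in\mathbb R$.

We say that $b$ beats $b'$ at the bags in this last set, and that $b'$ beats $b$ at the other bags of $S_J$. Map each $i\in U$ to the smallest child unbeaten at $i$. If there is none, map it to the smallest child.

Let $\mathcal Z_t$ contain all extensions with $\sum_UJ\le HK_r$ that take at most $Hr^{-k}$ values.

The sets in item 3 form a class of VC dimension at most $\dim V_J+1$. By Sauer's lemma there are at most $(m+2)^{\dim V_J+1}$ of them. So the logarithm of the number of extensions of one map is $\lesssim K_r+r^{-k}L=2K_r$. Since $K_{r_t}$ increases with $t$, it follows that $\log|\mathcal Z_t|\lesssim K_{r_t}$.

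Let $\mathcal F_t$ contain all vectors with entries in $[-1,1]\cap\epsilon^\beta\mathbb Z$ that are constant on the fibres of some map in $\mathcal Z_t$. It satisfies the same size bound.

**The geometry.** Apply Lemma 3.2 at all the radii $r$ and $\eta$ of all levels, with $\delta$ a large power of $\epsilon$. With high probability, every $p_i$ lies in every resulting set $\mathbb G$. Condition on such densities.

Let $N_t$ be a maximal set of indices whose densities are at mutual distances greater than $r_t$, with $N_0=\{1\}$. Then $|N_t|\lesssim r_t^{-k}$.

We construct maps $\pi_t\in\mathcal Z_t$ with values in $N_t$. Call bag $i$ *good on level $t$* if $\|p_i-p_{\pi_t(i)}\|_1\le7r_t$, and let $B_t$ count the other bags. Then $B_0=0$. The map $\pi_{t-1}$ will depend only on the densities and on earlier blocks. Proposition B.2 therefore holds at all its fibres with high probability.

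**One level.** Put $r=r_t$. Cover the densities $p_i$ by $\lesssim K_r$ sets of diameter at most $\eta$. Consider the fibre $U$ over $b_0\in N_{t-1}$, and let $U_0$ be its set of good bags. Choose $J$ to be the number of covering sets used by $U_0$, or 1 if $U_0$ is empty. Then $(p_i)_{i\in U_0}$ is $J$-simple.

If a covering set is used at $b_0$, then $p_{b_0}$ is within $28r+\eta\le32r$ of each of its members. By Lemma 3.2(ii), each covering set is used at $\lesssim1$ fibres. Hence $\sum_UJ\lesssim K_r$.

Take as children the indices $b\in N_t$ with $\|p_b-p_{b_0}\|_1\le32r$. There is at least one, and by Lemma 3.2(ii) there are $\lesssim1$. Compare each pair of children with $\|p_b-p_{b'}\|_1>6r$, using
$$\varphi=\operatorname{sign}(p_b-p_{b'}),\qquad\theta=\tfrac12\int\varphi\,(p_b+p_{b'}),$$
and the vector $z$ from Proposition B.2(b). These choices define $\pi_t\in\mathcal Z_t$.

Suppose $i\in U_0\cap S_J$ satisfies $|z_i-\int\varphi\,p_i|\le2r$ in every comparison. Some child $b^*$ has $\|p_i-p_{b^*}\|_1\le r$. In any comparison involving $b^*$, the value $\int\varphi\,p_{b^*}$ is more than $3r$ from the threshold, and $z_i$ is within $3r$ of that value. So $b^*$ wins all its comparisons. The selected child is then within $6r$ of $b^*$, and $i$ is good on level $t$.

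By Proposition B.2(a), at most $2|U\setminus U_0|$ bags of $U$ lie outside $U_0\cap S_J$. By part (b) and $\eta\le r$, the accuracy condition fails at $\lesssim\epsilon(u+M)/r$ bags. Sum over fibres and use $|N_{t-1}|M\lesssim m$ to obtain
$$B_t\le2B_{t-1}+Hm\epsilon/r_t .$$
Since $r_{t-1}=4r_t$, induction gives $B_t\le2Hm\epsilon/r_t$.

Finally, round $f(p_{\pi_t(i)})$ towards zero to a multiple of $\epsilon^\beta$. The resulting vector lies in $\mathcal F_t$ and does not err at any good bag. ∎

### B.5 Proof of Theorem 5.1

**Reduction to the average error.** Insert the test bag at a uniformly random position $I$, and compute the lists. Draw independent fair bits $\omega_i$ for the training bags, and put $\omega_I=0$. We will compute a vector $\hat F\in[-1,1]^{m+1}$ using only the labels with $\omega_i=1$, and predict $\hat F_I$.

Consider the experiment in which all $m+1$ bags have labels, all bits are fair, and $I$ is independent and uniform. Our experiment is this one conditioned on $\omega_I=0$, an event of probability $1/2$. Write $f_i=f(p_i)$. The risk is therefore at most twice the expectation of
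$$\operatorname{err}(\hat F)=\frac1{m+1}\sum_i|\hat F_i-f_i|$$
in the unconditioned experiment. Failure of Proposition B.3 contributes $O(\epsilon)$.

**Combining the levels.** Given $F^1,\dots,F^{t_*}$, define a vector $\Gamma$ as follows. For each $i$, intersect $[-1,1]$ successively with the intervals $[F_i^t-8r_t^\beta,\,F_i^t+8r_t^\beta]$, stopping before the intersection becomes empty. Let $\Gamma_i$ be the midpoint of the result.

If the first error at bag $i$ occurs on level $t$, then $|\Gamma_i-f_i|\le16r_{t-1}^\beta$. If there is no error, then $|\Gamma_i-f_i|\le16r_{t_*}^\beta$. So, if $F^t$ has $e_t$ errors on level $t$,
$$\operatorname{err}(\Gamma)\le64\Big(\epsilon^\beta+\frac1m\sum_tr_t^\beta e_t\Big).\tag{11}$$
In particular, $\operatorname{err}(\Gamma)\lesssim\epsilon^\beta$ whenever $e_t\lesssim m(\epsilon/r_t)^\beta$ for all $t$.

**Noisy labels.** Let $\mathcal F$ contain all the vectors $\Gamma$ obtained from choices $F^t\in\mathcal F_t$. Then $\log|\mathcal F|\lesssim m\epsilon^{2\beta}$. Since $\beta\le1$, Proposition B.3 and (11) give some $F^*\in\mathcal F$ with $\operatorname{err}(F^*)\lesssim\epsilon^\beta$.

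Put $\tilde Y_i=2\omega_iY_i$, and define the seminorm
$$\|y\|_{\mathcal F}=\max_{F,F'\in\mathcal F}\frac1{m+1}\Big|\sum_i\operatorname{sign}(F_i-F_i')\,y_i\Big| .$$
Let $\hat F$ minimise $\|F-\tilde Y\|_{\mathcal F}$ over $\mathcal F$. The average of $|\hat F_i-F_i^*|$ equals $\|\hat F-F^*\|_{\mathcal F}$, which is at most $2\|F^*-\tilde Y\|_{\mathcal F}$. Therefore
$$\operatorname{err}(\hat F)\le3\operatorname{err}(F^*)+2\|\tilde Y-f\|_{\mathcal F}.$$
Given the densities and the bags, the variables $\tilde Y_i-f_i$ are independent, centred and bounded. By Hoeffding's inequality, the last term has expectation $O(\sqrt{\log(2|\mathcal F|)/m})\lesssim\epsilon^\beta$.

**Noiseless labels.** For each $t$, choose $\hat F^t\in\mathcal F_t$ with the fewest errors on level $t$ among the bags with $\omega_i=1$. A fixed vector with $N$ errors in total shows at most $N/4$ of them with probability at most $\exp(-N/8)$. By a union bound over $\mathcal F_t$ and Proposition B.3, with high probability the total number of errors of $\hat F^t$ satisfies
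$$e_t\lesssim m\epsilon/r_t+K_{r_t}=m\epsilon/r_t+m(\epsilon/r_t)^{k^2/(k+1)}\le2m(\epsilon/r_t)^\beta .$$
The last step uses $\beta\le1$ and $k^2\ge\beta(k+1)$. Let $\hat F$ be the vector $\Gamma$ built from $\hat F^1,\dots,\hat F^{t_*}$. Then (11) gives $\operatorname{err}(\hat F)\lesssim\epsilon^\beta$. ∎
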